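\documentclass{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{Prox}
\def\RR{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{The asymptotically exact convergence rate of the three operator splitting scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a factor tending to one, the worst case of the gradient mapping $G$ after $k$ steps of the three operator splitting on convex problems. With step size $\gamma$ and smoothness constant $L$, the supremum of $\gamma^2\|G(y_k)\|^2/\|y_0-y^*\|^2$ is
$(1+o(1))\max\{4/(e(4-\gamma L)k),\,(\gamma L)^2(1-\gamma L)^{2k}\}$,
uniformly for $0<\gamma\le 2/L$. Earlier $\mathcal O(1/k)$ bounds have a larger constant at every step size, and their constant diverges as $\gamma\to2/L$.
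\end{abstract}

\section{Introduction}

This note concerns the minimization of a sum of three convex functions,
\begin{equation}\tag{OPT}\label{eq:opt}
\boxed{\ \argmin_{x\in\RR^p}\ f(x)+g(x)+h(x)\ }
\end{equation}
Here $f$ has an $L$-Lipschitz gradient, while $g$ and $h$ may be nonsmooth and are accessed through their separate proximal operators. Typical instances are a smooth loss with two penalties, or a smooth loss over the intersection of two sets.

The three operator splitting of \citet{davis} solves \eqref{eq:opt} by repeating the update
\begin{equation}\tag{ALG}\label{eq:alg}
\boxed{\ x=\prox_{\gamma g}(y),\qquad z=\prox_{\gamma h}(2x-y-\gamma\nabla f(x)),\qquad y^+=y-x+z\ }
\end{equation}
It contains proximal gradient descent ($g=0$) and the Douglas--Rachford method ($f=0$) as special cases. Its progress can be measured by the gradient mapping $G(y)=(y-y^+)/\gamma$.

Let $y_k$ be the iterates, let $y^*$ be a zero of $G$, and put $\ell=\gamma L$. For $\ell<2$, \citet[Theorem~1]{pedregosa} proved
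\begin{equation}\label{eq:old1}
\frac{\gamma^2\|G(y_k)\|^2}{\|y_0-y^*\|^2}\le\frac{2}{(2-\ell)(k+1)}.
\end{equation}
The best bound known to us comes from two further results. The map $y\mapsto y^+$ is $\frac{2}{4-\ell}$-averaged \citep{davis}, and \citet[Theorem~4.9]{lieder} bounds the residual of any averaged map. Whenever $\frac{\ell}{4-\ell}<\sqrt{k/(k+1)}$, they give
\begin{equation}\label{eq:old2}
\frac{\gamma^2\|G(y_k)\|^2}{\|y_0-y^*\|^2}\le\frac{2}{2-\ell}\,\frac{k^k}{(k+1)^{k+1}}\sim\frac{2}{e(2-\ell)k}.
\end{equation}
For $\ell=0$ this bound is attained, both by the proximal point method for monotone operators \citep{gu} and by Douglas--Rachford on two lines \citep{abbas}. Moreover, the averagedness constant is optimal for general monotone operators \citep{huang}.

We show that for the convex problem \eqref{eq:opt} the constant in \eqref{eq:old2} is nevertheless too large at every step size. The true worst case of the left-hand side is
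\[
(1+o(1))\max\Big\{\frac{4}{e(4-\ell)k},\ \ell^2(1-\ell)^{2k}\Big\}\qquad(k\to\infty),
\]
uniformly in $\ell\in(0,2]$ (Theorem~\ref{thm:exact}). For fixed $\ell<2$ this improves \eqref{eq:old2} by the factor $(4-\ell)/(4-2\ell)$, which is unbounded as $\ell\to2$. At $\ell=2-(\log k)/k$, which turns out to be an asymptotically optimal choice, \eqref{eq:old2} is of order $1/\log k$, whereas the worst case is of order $1/k$. We do not determine the exact worst case at each finite $k$. We do give an explicit bound, valid for all $k\ge1$, whose constants stay bounded up to $\ell=2$ (Theorem~\ref{thm:explicit}).

Our proof uses convexity inequalities between different iterates, as is usual in performance estimation \citep{drori,taylor}. The weighted sum that produces the factor $e$ is modeled on the proofs of \citet{lieder}, \citet{gu} and \citet{abbas}, and our planar example adds a quadratic to the two lines of the last paper. A maximum of a sublinear and a geometric term is familiar from gradient descent \citep{rotaru}.

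Several other results concern different notions of rate. On each fixed problem $\|G(y_k)\|^2=o(1/k)$ for $\ell<2$ \citep{davis}, but this is not uniform over problems. Anchoring gives $\mathcal O(1/k^2)$ by changing the algorithm \citep{halpern}. Finally, \citet{nguyen} study the worst case of the ergodic primal-dual gap, and \citet{liu} that of the objective for Douglas--Rachford with a smooth term.

\section{Analysis}

We take $\ell=\gamma L\in(0,2]$ and work under three assumptions:
\begin{itemize}
\item[\bfseries (A1)] $f$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.
\item[\bfseries (A2)] $g$ and $h$ are proper, closed and convex.
\item[\bfseries (A3)] $G$ has a zero $y^*$. Equivalently, $\nabla f+\partial g+\partial h$ has a zero \citep{davis}.
\end{itemize}

\begin{definition}[Worst-case rate]
We write $\Phi_k(\ell)$ for the supremum of $\gamma^2\|G(y_k)\|^2/\|y_0-y^*\|^2$ over all dimensions $p$, all problems satisfying (A1)--(A3) with $\gamma L=\ell$, all zeros $y^*$ of $G$, and all $y_0\ne y^*$.
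\end{definition}

Multiplying $f,g,h$ by $\gamma$, we may assume in the proofs that $\gamma=1$ and $L=\ell$. To a point $y$ we attach $x,z$ from \eqref{eq:alg}, together with
\[
u=y-x\in\partial g(x),\qquad w=\nabla f(x),\qquad v=x-u-w-z\in\partial h(z),
\]
and $n=u+v$, $r=G(y)$. These vectors satisfy
\begin{equation}\label{eq:linear}
y=x+u,\qquad r=x-z=n+w,\qquad y^+=y-r=z+u.
\end{equation}
Given two points $y,\tilde y$, capital letters denote differences: $Y=y-\tilde y$, $X=x-\tilde x$, and likewise $Z,U,V,W,N,R$. They also satisfy \eqref{eq:linear}.

Averagedness compares two runs of the algorithm at the same iteration. To go beyond it we compare them at different iterations, using the following quantities.

\begin{definition}[Convexity gaps]
For two points $y,\tilde y$, let
\begin{align*}
D_f(\tilde y,y)&=f(\tilde x)-f(x)-\ip{w}{\tilde x-x}-\tfrac1{2\ell}\|\tilde w-w\|^2,\\
D_g(\tilde y,y)&=g(\tilde x)-g(x)-\ip{u}{\tilde x-x},\\
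D_h(\tilde y,y)&=h(\tilde z)-h(z)-\ip{v}{\tilde z-z},\\
Q(y,\tilde y)&=\sum_{\phi\in\{f,g,h\}}\big(D_\phi(\tilde y,y)+D_\phi(y,\tilde y)\big)=\ip UX+\ip VZ+\ip W{X-W/\ell}.
\end{align*}
\end{definition}
All six gaps are nonnegative; for $f$ this is \citep[Theorem~2.1.5]{nesterov}. In particular, each is at most $Q(y,\tilde y)$.

An \emph{orbit} is a sequence with $y_{k+1}=y_k^+$. For any sequence we write $\Delta A_k=A_{k+1}-A_k$ and $\bar A_k=(A_k+A_{k+1})/2$. For a pair of orbits $(y_k),(\tilde y_k)$ we set
\[
\varepsilon=\|r_0\|+\|\tilde r_0\|,\qquad d=\|Y_0\|+\varepsilon.
\]
Finally, $c=1-\ell/4$. The letter $C$ denotes absolute constants, which may change from line to line but never depend on $\ell$, the dimension or the problem.

\medskip
{\bfseries Outline of the proof}. Lemma~\ref{lem:energy} is the known averagedness inequality with its remainder kept, and Lemma~\ref{lem:cross} uses that remainder to control products of vectors from different iterations. Lemma~\ref{lem:sum} shows that the two-step averages $\bar r_k$ are square summable, even for $\ell=2$. The key step is Lemma~\ref{lem:key}, which replaces the coefficient $1-\ell/2$ by $c$ up to a small error. Lemma~\ref{lem:last} deduces a sharp bound on $\bar r_k$. The two theorems then pass from $\bar r_k$ to $r_k$.

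\begin{lemma}[Energy identity]\label{lem:energy}
For all $y,\tilde y$,
\[
\|Y\|^2-\|Y^+\|^2=2Q(y,\tilde y)+\|N\|^2+\big(\tfrac2\ell-1\big)\|W\|^2\ \ge\ \big(1-\tfrac\ell2\big)\|R\|^2.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:linear} and $U=N-V$,
\[
\ip RY=\ip{N+W}X+\ip{X-Z}U=Q(y,\tilde y)+\|W\|^2/\ell+\ip NR.
\]
Insert this in $\|Y\|^2-\|Y^+\|^2=2\ip RY-\|R\|^2$ and use $2\ip NR-\|R\|^2=\|N\|^2-\|W\|^2$. This gives the identity. The two sides of the inequality differ by $2Q(y,\tilde y)+\frac\ell2\|N-(\frac2\ell-1)W\|^2\ge0$.
\end{proof}

We record some consequences. Along two orbits $\|Y_k\|$ is nonincreasing, and
\begin{equation}\label{eq:total}
\sum_{k\ge0}\Big(2Q(y_k,\tilde y_k)+\|N_k\|^2+\big(\tfrac2\ell-1\big)\|W_k\|^2\Big)\le\|Y_0\|^2.
\end{equation}
Comparing an orbit with its shifts shows that $\|r_k\|$ and $\|\bar r_k\|=\|y_{k+2}-y_k\|/2$ are nonincreasing. Since $\ip UX\ge0$, the vectors $X$, $U$ and $X-U$ have norm at most $\|Y\|$, and by the lemma so does $N$. Hence $\|W\|\le\ell\|Y\|$, and the vectors $Z$, $R$ and
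\[
S:=X+Z=Y^++X-U
\]
have norm at most $2\|Y\|$.

\begin{lemma}[Cross terms]\label{lem:cross}
For two orbits, define the cross terms
\[
\pi^f_{i,j}=\ip{W_i}{X_j-W_j/\ell},\qquad \pi^g_{i,j}=\ip{U_i}{X_j},\qquad \pi^h_{i,j}=\ip{V_i}{Z_j}.
\]
For $\phi\in\{f,g,h\}$ and integers $0\le a,b\le4$,
\[
\sum_{k\ge0}\max\{0,-\pi^\phi_{k+a,k+b}\}\le C\varepsilon^2,\qquad \sum_{k\ge0}|\pi^\phi_{k+a,k+b}|\le Cd^2.
\]
\end{lemma}
\begin{proof}
Expanding the gaps, in which the function values cancel, gives
\begin{equation}\label{eq:four}
\pi^\phi_{i,j}=D_\phi(\tilde y_j,y_i)+D_\phi(y_j,\tilde y_i)-D_\phi(y_j,y_i)-D_\phi(\tilde y_j,\tilde y_i).
\end{equation}
Therefore $-Q(y_i,y_j)-Q(\tilde y_i,\tilde y_j)\le\pi^\phi_{i,j}\le Q(y_i,\tilde y_j)+Q(\tilde y_i,y_j)$. Put $i=k+a$, $j=k+b$, and sum each of the four $Q$ terms using \eqref{eq:total}. The initial distances are at most $4\varepsilon$ for the two terms on the left, and at most $\|Y_0\|+4\varepsilon$ for the two on the right.
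\end{proof}

\begin{lemma}[Summability over two steps]\label{lem:sum}
(i) Every orbit satisfies $\sum_{k\ge0}\|\bar r_k\|^2\le6\|y_0-y^*\|^2$.

(ii) For two orbits, each of the sequences $A\in\{\Delta\bar X,\ \Delta\bar U,\ \bar W/\sqrt\ell\}$ satisfies
\[
\sum_{k\ge0}\|A_k\|^2\le Cd^2,\qquad\sum_{k\ge0}\|\Delta A_k\|^2\le C\varepsilon^2.
\]
\end{lemma}
\begin{proof}
For two orbits let $J_k=\ip{\bar W_k}{\Delta X_k}+\ip{\Delta U_k}{\bar X_k}+\ip{\Delta V_k}{\bar Z_k}$. In terms of cross terms,
\begin{equation}\label{eq:J}
2J_k=\tfrac1\ell\Delta\|W_k\|^2+\sum_{\phi}\Big(\pi^\phi_{k+1,k+1}-\pi^\phi_{k,k}\pm\big(\pi^\phi_{k,k+1}-\pi^\phi_{k+1,k}\big)\Big),
\end{equation}
with the sign $+$ for $f$ and $-$ for $g,h$. We compute $\ip{\bar R_k}{\Delta Y_k}$ in two ways. Since $\Delta Y_k=-R_k$, it equals $\frac14\Delta\|R_k\|^2-\|\bar R_k\|^2$. By \eqref{eq:linear}, it also equals
\begin{align*}
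\ip{\bar W_k+\bar N_k}{\Delta X_k}+\ip{\bar X_k-\bar Z_k}{\Delta U_k}
&=J_k+\ip{\bar N_k}{\Delta X_k}-\ip{\bar Z_k}{\Delta N_k}\\
&=J_k+\ip{\bar N_k}{\Delta S_k}-\Delta\ip{N_k}{Z_k}.
\end{align*}
Sum over $0\le k<t$ and collect the terms containing each $N_k$:
\begin{equation}\label{eq:two}
\sum_{k<t}\|\bar R_k\|^2=\sum_{k<t}\big(\tfrac14\Delta\|R_k\|^2-J_k\big)+\tfrac12\ip{N_0}{R_0-S_1}-\sum_{k<t}\ip{N_{k+1}}{\Delta\bar S_k}+o(1).
\end{equation}
The last term is $\ip{N_t}{Z_t+\frac12\Delta S_t}$. It tends to zero as $t\to\infty$ because $N_t\to0$ by \eqref{eq:total}.

\emph{Part (i).} Take $\tilde y_k=y^*$, so that $R_k=r_k$. Since $\nabla f$ is also $2$-Lipschitz, we may take $\ell=2$. Let
\[
\Psi_k=D_f(y_k,y^*)+D_g(y^*,y_k)+D_h(y^*,y_k)+\tfrac14\|W_k\|^2\ge0.
\]
Substituting \eqref{eq:four} into \eqref{eq:J}, and then applying Lemma~\ref{lem:energy} to $y_k,y_{k+1}$, gives
\[
J_k\ge\Delta\Psi_k-\tfrac12Q(y_k,y_{k+1})\ge\Delta\Psi_k+\tfrac14\Delta\|r_k\|^2.
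\]
So the first sum on the right of \eqref{eq:two} is at most $\Psi_0$. Using $W_0=R_0-N_0$ and Lemma~\ref{lem:energy},
\begin{align*}
\Psi_0+\tfrac12\ip{N_0}{R_0}&\le Q(y_0,y^*)+\tfrac14\|N_0\|^2+\tfrac14\|R_0\|^2\\
&\le\tfrac12(\|Y_0\|^2-\|Y_1\|^2)+\tfrac12(\|Y_0\|^2+\|Y_1\|^2)=\|Y_0\|^2.
\end{align*}
The map $y\mapsto x+z$ is $2$-Lipschitz, so $\|S_1\|\le2\|Y_0\|$ and $\|\Delta\bar S_k\|\le2\|\bar r_k\|$. By Young's inequality,
\[
-\tfrac12\ip{N_0}{S_1}\le\tfrac52\|N_0\|^2+\tfrac1{10}\|Y_0\|^2,\qquad
-\ip{N_{k+1}}{\Delta\bar S_k}\le\tfrac52\|N_{k+1}\|^2+\tfrac25\|\bar r_k\|^2.
\]
Now \eqref{eq:two} and \eqref{eq:total} give $\frac35\sum_{k<t}\|\bar r_k\|^2\le(1+\frac1{10}+\frac52)\|Y_0\|^2+o(1)$, which proves (i).

\emph{Part (ii).} Let $\Sigma_t=\sum_{k<t}\|\bar R_k\|^2$. We have $-\bar R_k=\Delta\bar X_k+\Delta\bar U_k$, and $\ip{\Delta\bar U_k}{\Delta\bar X_k}$ is a combination of four cross terms. Lemma~\ref{lem:cross} therefore gives
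\[
\sum_{k<t}\big(\|\Delta\bar X_k\|^2+\|\Delta\bar U_k\|^2\big)\le\Sigma_t+Cd^2.
\]
As $S=2X-R$, it follows that $\sum_{k<t}\|\Delta\bar S_k\|^2\le C(\Sigma_t+d^2)$. By \eqref{eq:J} and Lemma~\ref{lem:cross}, $|\sum_{k<t}J_k|\le Cd^2$. Hence \eqref{eq:two}, \eqref{eq:total} and the Cauchy--Schwarz inequality yield
\[
\Sigma_t\le Cd^2+Cd\sqrt{\Sigma_t+d^2}+o(1),
\]
so that $\sup_t\Sigma_t\le Cd^2$. This proves the first bound for $\Delta\bar X$ and $\Delta\bar U$. For $\bar W/\sqrt\ell$, use \eqref{eq:total} if $\ell\le1$, and $\bar W=\bar R-\bar N$ if $\ell>1$.

For the second bound, apply the first to the pair of orbits $(y_{k+1}),(y_k)$, whose value of $d$ is at most $3\|r_0\|$, and likewise to $(\tilde y_{k+1}),(\tilde y_k)$. The sequence $\Delta A$ is the difference of the two resulting sequences.
\end{proof}

\begin{lemma}[Improved averagedness]\label{lem:key}
For two orbits and every $t\ge0$,
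\[
\|\bar Y_t\|^2+c\sum_{k<t}\|\Delta\bar Y_k\|^2\le\|\bar Y_0\|^2+C\varepsilon d.
\]
\end{lemma}
\begin{proof}
In this proof $X,Y,Z,U,V,W$ stand for the averaged sequences $\bar X,\bar Y,\dots$, which still satisfy \eqref{eq:linear}. For real sequences, write $\alpha_k\preceq\beta_k$ if $\sum_{k<t}(\alpha_k-\beta_k)\le C\varepsilon d$ for all $t$, and write $\alpha_k\simeq\beta_k$ if this holds in both directions. We must show $\Delta\|Y_k\|^2+c\|\Delta Y_k\|^2\preceq0$.

Let $0\le a,b\le3$ and abbreviate $P_{ab}=\ip{U_{k+a}}{X_{k+b}}$. We use three rules.
\begin{itemize}
\item[(R1)] $\ip{A_{k+a}}{B_{k+b}}\simeq\ip{A_k}{B_k}$ for $A,B\in\{\Delta X,\Delta U,W/\sqrt\ell\}$.
\item[(R2)] $P_{ab}$, $\ip{V_{k+a}}{Z_{k+b}}$ and $\ip{W_{k+a}}{X_{k+b}-W_{k+b}/\ell}$ are all $\succeq0$.
\item[(R3)] $\Delta\|A_{k+a}\|^2\simeq\Delta\|A_k\|^2$ for $A\in\{X,U\}$, and $\Delta\ip{U_k}{X_k}\preceq P_{ab}$.
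\end{itemize}
Rule (R1) follows from Lemma~\ref{lem:sum}(ii) and the Cauchy--Schwarz inequality. Each expression in (R2) is the mean of four cross terms, so by Lemma~\ref{lem:cross} its negative parts sum to at most $C\varepsilon^2\le C\varepsilon d$.

For (R3), note that $X_k,U_k$ have norm at most $d$ and $\Delta X_k,\Delta U_k$ have norm at most $\varepsilon$. Thus $|\ip{A_{k+a}}{B_{k+b}}-\ip{A_k}{B_k}|\le C\varepsilon d$ for $A,B\in\{X,U\}$ and each $k$. The first claim follows by telescoping. For the second, let $t\ge1$. The bound on negative parts shows that $\sum_{k<t}P_{ab}$ is at least its last term minus $C\varepsilon^2$, hence at least $\ip{U_t}{X_t}-C\varepsilon d$. It also shows $\ip{U_0}{X_0}\ge-C\varepsilon^2$, and the claim follows.

By \eqref{eq:linear}, $-V_i=\Delta X_i+U_{i+1}+W_i$ and $Z_j=X_{j+1}+\Delta U_j$. Take $i=k+a$ and $j=k+b$ with $a,b\in\{0,2\}$. By (R2),
\[
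2\ip{\Delta X_i+U_{i+1}+W_i}{X_{j+1}+\Delta U_j}\preceq0.
\]
We expand this product. The rules give
\begin{align*}
2\ip{\Delta X_i}{X_{j+1}}&=\Delta\|X_i\|^2+\|\Delta X_i\|^2+2\ip{\Delta X_i}{X_{j+1}-X_{i+1}}\\
&\simeq\Delta\|X_k\|^2+(1+2(b-a))\|\Delta X_k\|^2,\\
2\ip{U_{i+1}}{\Delta U_j}&\simeq\Delta\|U_k\|^2+(1-2(b-a))\|\Delta U_k\|^2,\\
2\ip{W_i}{X_{j+1}+\Delta U_j}&\succeq\tfrac2\ell\|W_k\|^2+2\ip{W_k}{\Delta U_k}\ge-\tfrac\ell2\|\Delta U_k\|^2.
\end{align*}
Adding the two remaining products, we obtain
\begin{equation}\label{eq:family}
\begin{aligned}
\Delta\big(\|X_k\|^2+\|U_k\|^2\big)&+\big(1+2(b-a)\big)\|\Delta X_k\|^2+\big(1-\tfrac\ell2-2(b-a)\big)\|\Delta U_k\|^2\\
&+2\ip{\Delta U_k}{\Delta X_k}+2P_{a+1,b+1}\preceq0.
\end{aligned}
\end{equation}
Average \eqref{eq:family} over $(a,b)=(0,0),(0,2),(2,0)$ with weights $1-\frac{3\ell}{16},\frac\ell{16},\frac\ell8$. The mean of $b-a$ is $-\ell/8$, so both squared increments get the coefficient $c$. Thus
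\begin{align*}
\Delta\big(\|X_k\|^2+\|U_k\|^2\big)&+c\|\Delta Y_k\|^2\\
&+\tfrac\ell2\ip{\Delta U_k}{\Delta X_k}+2\Big[\big(1-\tfrac{3\ell}{16}\big)P_{11}+\tfrac\ell{16}P_{13}+\tfrac\ell8P_{31}\Big]\preceq0.
\end{align*}
By (R1), $4\ip{\Delta U_k}{\Delta X_k}\simeq P_{33}-P_{31}-P_{13}+P_{11}$. The terms on the second line are therefore
\[
\simeq2\Big[\big(1-\tfrac\ell8\big)P_{11}+\tfrac\ell{16}P_{31}+\tfrac\ell{16}P_{33}\Big]\succeq2\Delta\ip{U_k}{X_k},
\]
where we applied (R3) to a convex combination. Since $Y=X+U$, the proof is complete.
\end{proof}

{\bfseries Remark}. For $a=b$, the smooth term costs $\ell/2$ in \eqref{eq:family}, but only on the dual increment $\Delta U$. Pairing different iterations moves half of this cost to the primal increment $\Delta X$. This relies on \eqref{eq:four}, and so on the operators being subdifferentials.

\medskip
We next apply Lemma~\ref{lem:key} to orbits that are $m$ steps apart. For large $m$, its error is small compared with its other terms.

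\begin{lemma}[Last two-step average]\label{lem:last}
Let $\|y_0-y^*\|\le1$, and let $0\le s<t$, $m\ge1$ and $\tau\ge3m$ be integers. If $\Gamma:=1+\sum_{i=s}^{t+\tau}\|r_i\|^2\le m^2$, then
\[
\|\bar r_{t+\tau}\|^2\le\frac{\|y_s-y^*\|^2+C\|r_s\|+C\sqrt\Gamma/m}{e\,c\,(t-s)}+\frac{Cm^2}{\tau}\|r_t\|^2.
\]
\end{lemma}
\begin{proof}
Restarting the orbit at $y_s$, we may assume $s=0$. Put $\xi_j=\bar y_{jm}-y^*$, so that $\|\xi_j\|\le1$.

\emph{Step 1: choice of a block.} Lemma~\ref{lem:sum}(ii), for the orbits starting at $y_t$ and $y^*$, gives $\sum_{i\ge t}\|\Delta\bar r_i\|^2\le C\|r_t\|^2$. The set $\{t,\dots,t+\tau-1\}$ contains at least $\tau/(3m)$ blocks of the form $\{\nu m,\dots,\nu m+m-1\}$. Fix one on which the sum of $\|\Delta\bar r_i\|^2$ is at most $Cm\|r_t\|^2/\tau$. On this block the vectors $\bar r_i$ have mean $(\xi_\nu-\xi_{\nu+1})/m$ and, by the Cauchy--Schwarz inequality, variance at most $Cm^2\|r_t\|^2/\tau$. Since $\|\bar r_i\|$ is nonincreasing,
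\begin{equation}\label{eq:block}
\|\bar r_{t+\tau}\|^2\le\frac{\|\xi_{\nu+1}-\xi_\nu\|^2}{m^2}+\frac{Cm^2}\tau\|r_t\|^2,\qquad \nu m\ge t.
\end{equation}

\emph{Step 2: two families of inequalities.} Set
\[
\kappa=\frac1{\nu+1},\qquad\theta=\frac{\kappa m}c,\qquad\alpha_j=\|\xi_j\|^2,\qquad\beta_j=\frac{\|\xi_j-\xi_{j-1}\|^2}\theta,
\]
and let $1\le j\le\nu$. Apply Lemma~\ref{lem:key} to the orbits starting at $y_0$ and $y^*$, for $jm$ steps. Using the Cauchy--Schwarz inequality on each block of $m$ steps and discarding the last block, we get
\begin{equation}\label{eq:I}
\alpha_j+\kappa\sum_{i=1}^{j-1}\beta_i\le E:=\|y_0-y^*\|^2+C\|r_0\|.
\end{equation}
Next take the orbits starting at $y_{jm}$ and $y_{(j-1)m}$. Since $y_i=\bar y_i+r_i/2$, this pair has $\varepsilon d\le C\eta_j$, where
\[
\eta_j=m\|r_{(j-1)m}\|\,\|\bar r_{(j-1)m}\|+\|r_{(j-1)m}\|^2.
\]
With $\zeta_i=\xi_{i+1}-2\xi_i+\xi_{i-1}$, Lemma~\ref{lem:key} over $\nu+1-j$ blocks gives
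\[
\theta\beta_{\nu+1}+\frac cm\sum_{i=j}^\nu\|\zeta_i\|^2\le\theta\beta_j+C\eta_j.
\]
We have $\|\zeta_i\|^2\ge-2\theta\ip{\zeta_i}{\xi_i}-\theta^2\alpha_i$, and summation by parts yields
\[
-\sum_{i=j}^\nu\ip{\zeta_i}{\xi_i}=\theta\sum_{i=j}^\nu\beta_i+\ip{\xi_j-\xi_{j-1}}{\xi_{j-1}}-\ip{\xi_{\nu+1}-\xi_\nu}{\xi_\nu}\ge\theta\sum_{i=j}^\nu\beta_i-4.
\]
After division by $\theta$ we obtain
\begin{equation}\label{eq:II}
\beta_{\nu+1}-\beta_j+\kappa\sum_{i=j}^\nu(2\beta_i-\alpha_i)\le\frac8m+\frac{C\eta_j}\theta.
\end{equation}

\emph{Step 3: a weighted sum.} For $0\le j\le\nu$ let $\omega_j=\frac1\nu(1+\frac1\nu)^j$ and $\lambda_j=j\omega_j$. From $\omega_{j-1}=(1-\kappa)\omega_j$ we get
\[
\lambda_j-\lambda_{j-1}=\kappa(\nu+j)\omega_j\in[0,2e\kappa],\qquad\kappa\sum_{i=j+1}^\nu\lambda_i=(\nu-j)\omega_j,
\]
the second identity by downward induction on $j$. In particular $\kappa\sum_{i=1}^\nu\lambda_i=1$. Multiply \eqref{eq:I} by $\kappa\lambda_j$ and \eqref{eq:II} by $\lambda_j-\lambda_{j-1}$, and sum over $1\le j\le\nu$. For $1\le i\le\nu$, the coefficient of $\alpha_i$ is $\kappa\lambda_i-\kappa\lambda_i=0$, and that of $\beta_i$ is $\kappa\omega_i[(\nu-i)-(\nu+i)+2i]=0$. As $\kappa/\theta\le1/m$, what remains is
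\[
\lambda_\nu\beta_{\nu+1}\le E+\frac Cm+\frac Cm\sum_{j=1}^\nu\eta_j.
\]
By the monotonicity of $\|r_i\|$ and $\|\bar r_i\|$, and by Lemma~\ref{lem:sum}(i),
\[
\sum_{j=1}^\nu\eta_j\le\eta_1+\frac1m\sum_{i=1}^{\nu m}\big(m\|r_i\|\,\|\bar r_i\|+\|r_i\|^2\big)\le2m\|r_0\|^2+\sqrt{6\Gamma}+\frac\Gamma m.
\]
Using $\|r_0\|\le2$ and $1\le\Gamma\le m^2$, we conclude that
\[
\lambda_\nu\beta_{\nu+1}\le\|y_0-y^*\|^2+C\|r_0\|+C\sqrt\Gamma/m.
\]
The first term on the right of \eqref{eq:block} equals $\beta_{\nu+1}/(cm(\nu+1))$. The lemma follows because $m(\nu+1)\lambda_\nu=m\nu(1+\frac1\nu)^{\nu+1}\ge et$.
\end{proof}

We now return from the averages $\bar r_k$ to the gradient mapping itself.

\begin{theorem}[Explicit rate]\label{thm:explicit}
Assume (A1)--(A3) and $0<\gamma\le2/L$, and let $q=\max\{0,\frac{\gamma L-1}{3-\gamma L}\}$. For every $k\ge1$,
\[
\|G(y_k)\|^2\le\Big(\frac6k+4q^k\Big)\frac{\|y_0-y^*\|^2}{\gamma^2}.
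\]
\end{theorem}
\begin{proof}
Replacing each function $\phi$ by $\phi(\rho\,\cdot)/\rho^2$ divides the orbits by $\rho$ and preserves $\ell$. So we may assume $\|y_0-y^*\|=1$.

Let $\delta=\min\{\frac12,1-\frac\ell2\}$, so that $q=\frac{1-2\delta}{1+2\delta}$. Lemma~\ref{lem:energy} for $y_i,y_{i+1}$ gives $\|r_{i+1}\|^2\le\|r_i\|^2-\delta\|\Delta r_i\|^2$. Since $\|\Delta r_i\|^2=2\|r_i\|^2+2\|r_{i+1}\|^2-4\|\bar r_i\|^2$, this reads
\[
\|r_{i+1}\|^2\le q\|r_i\|^2+(1-q)\|\bar r_i\|^2.
\]
Iterating, with the convention $0^0=1$, we get for $0\le j<k$
\begin{equation}\label{eq:filter}
\|r_k\|^2\le q^{k-j}\|r_j\|^2+\sigma_k,\qquad\sigma_k:=(1-q)\sum_{i=0}^{k-1}q^{k-1-i}\|\bar r_i\|^2.
\end{equation}
The weights in $\sigma_k$ are nondecreasing in $i$ and sum to at most one, while $\|\bar r_i\|^2$ is nonincreasing. Chebyshev's sum inequality and Lemma~\ref{lem:sum}(i) give $\sigma_k\le6/k$. Now take $j=0$ and use $\|r_0\|\le2$.
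\end{proof}

\begin{theorem}[Asymptotically exact rate]\label{thm:exact}
As $k\to\infty$, uniformly in $\ell=\gamma L\in(0,2]$,
\[
\boxed{\ \Phi_k(\ell)=(1+o(1))\max\Big\{\frac4{e(4-\ell)k},\ \ell^2(1-\ell)^{2k}\Big\}\ }
\]
For each fixed $\ell\in(0,2)$, moreover, $\Phi_k(\ell)=\frac{4}{e(4-\ell)k}\big(1+\mathcal O(k^{-1/4})\big)$. The lower bounds already hold in dimension two.
\end{theorem}
\begin{proof}
Note that the first term of the maximum is $1/(eck)$.

\emph{Lower bounds.} For $f(x)=\frac\ell2\|x\|^2$ and $g=h=0$ we have $y^*=0$ and $r_k=\ell(1-\ell)^ky_0$. Hence $\Phi_k(\ell)\ge\ell^2(1-\ell)^{2k}$.

For the other term, let $k\ge3$ and choose $\varphi\in(0,\pi/2)$ with $\sin^2\varphi=1/(ck)$. In $\RR^2$, let $g$ and $h$ be the indicator functions of the lines spanned by $(1,0)$ and $(\cos\varphi,\sin\varphi)$, and let
\[
f(x)=\tfrac\ell2\big\langle x,\ (\sin\tfrac\varphi2,-\cos\tfrac\varphi2)\big\rangle^2.
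\]
Then $y^*=0$ and \eqref{eq:alg} is a linear map $y^+=Ty$. Evaluating it on the two coordinate vectors gives
\[
T=\begin{pmatrix}\mu\cos\varphi&-\sin\varphi\cos\varphi\\ \mu\sin\varphi&\cos^2\varphi\end{pmatrix},\qquad\mu=\cos\varphi+\tfrac\ell2(1-\cos\varphi).
\]
Thus $\det(I-T)=\sin^2\varphi$ and
\[
\det T=\mu\cos\varphi=1-c\sin^2\varphi-\tfrac\ell4(1-\cos\varphi)^2=1-\tfrac1k-\mathcal O(k^{-2}).
\]
The squared operator norm of a $2\times2$ matrix is at least its determinant. So, uniformly in $\ell$,
\[
\Phi_k(\ell)\ge\|(I-T)T^k\|^2\ge\sin^2\varphi\,(\det T)^k=\frac{1-\mathcal O(1/k)}{eck}.
\]

\emph{Upper bound for fixed $\ell<2$.} Normalize $\|y_0-y^*\|=1$ and keep the notation of the previous proof. For $1\le\tau<k$, splitting the sum in $\sigma_k$ at $k-\tau$ gives
\begin{equation}\label{eq:split}
\sigma_k\le\|\bar r_{k-\tau}\|^2+q^\tau\sigma_{k-\tau}\le\|\bar r_{k-\tau}\|^2+\frac{6q^\tau}{k-\tau}.
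\end{equation}
Here $q<1$ is fixed, so $\|r_i\|^2=\mathcal O(1/i)$ by Theorem~\ref{thm:explicit}, and $\sum_i\|r_i\|^2\le1/\delta$ by Lemma~\ref{lem:energy}. For large $k$, apply Lemma~\ref{lem:last} with
\[
s=\lceil k^{1/2}\rceil,\qquad m=\lceil k^{1/4}\rceil,\qquad\tau=\lceil k^{3/4}\rceil,\qquad t=k-2\tau.
\]
It gives $\|\bar r_{k-\tau}\|^2\le(1+\mathcal O(k^{-1/4}))/(eck)$. By \eqref{eq:split} and \eqref{eq:filter} with $j=0$, the same bound holds for $\|r_k\|^2$.

\emph{Uniform upper bound.} From now on $k$ is large, and all estimates are uniform in $\ell$ and in the problem. Let $M=\max\{1/(eck),4q^k\}$. We first show $\|r_k\|^2\le(1+o(1))M$.

If $q^k\ge k^{-1/2}$, this follows from Theorem~\ref{thm:explicit}. Suppose then that $q^k<k^{-1/2}$, so that $\delta>0$. Put $\Lambda=(\log k)^{1/4}$ and
\[
s=\lceil k/\Lambda^2\rceil,\qquad m=\lceil\sqrt k\,e^{-\Lambda^2/8}\rceil,\qquad\tau=\lceil k/\Lambda^3\rceil,\qquad t=k-2\tau.
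\]
Then $q^s\le e^{-\Lambda^2/2}$ and $q^\tau\le e^{-\Lambda/2}$. Since $M\ge1/(ek)$, we also have
\[
q^t\le M^{1-2\tau/k}\le M(ek)^{2\tau/k}\le Me^{3\Lambda}.
\]
By Theorem~\ref{thm:explicit}, the error terms of Lemma~\ref{lem:last} satisfy
\[
\|r_s\|^2\le Ce^{-\Lambda^2/2},\qquad\frac\Gamma{m^2}\le\frac{1+k\|r_s\|^2}{m^2}\le Ce^{-\Lambda^2/4},\qquad\frac{m^2}\tau\|r_t\|^2\le C\Lambda^3e^{3\Lambda-\Lambda^2/4}M.
\]
That lemma and \eqref{eq:split} therefore give
\begin{equation}\label{eq:slow}
\sigma_k\le\big(\|y_s-y^*\|^2+o(1)\big)M.
\end{equation}
Next multiply \eqref{eq:filter} by $q^j$, sum over $j<s$, and use Lemma~\ref{lem:energy}:
\[
\frac{1-q^s}{1-q}\big(\|r_k\|^2-\sigma_k\big)\le q^k\sum_{j<s}\|r_j\|^2\le\frac{q^k}\delta\big(1-\|y_s-y^*\|^2\big).
\]
As $1-q\le4\delta$ and $q^s=o(1)$, this yields
\begin{equation}\label{eq:fast}
\|r_k\|^2-\sigma_k\le\big(1-\|y_s-y^*\|^2+o(1)\big)M.
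\end{equation}
Adding \eqref{eq:slow} and \eqref{eq:fast} proves $\|r_k\|^2\le(1+o(1))M$.

It remains to replace $4q^k$ by $\ell^2(1-\ell)^{2k}$ in the case $4q^k\ge1/(eck)$. Since $q\le e^{-2\delta}$, this case forces $\delta=\mathcal O((\log k)/k)$. In particular $\ell=2-2\delta$, and
\[
4q^k=\frac{\ell^2(1-\ell)^{2k}}{(1-\delta)^2(1-4\delta^2)^k}=(1+o(1))\,\ell^2(1-\ell)^{2k}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:exact} changes the step size suggested by worst-case analysis. As in \citep{pedregosa}, we compare step sizes at a given value of $\|y_0-y^*\|$, although $y^*$ itself depends on $\gamma$. The bounds \eqref{eq:old1} and \eqref{eq:old2} on $\|G(y_k)\|^2$ are both minimized at $\gamma=4/(3L)$. In contrast, $\ell^2(4-\ell)$ increases on all of $(0,2]$, and the theorem gives
\[
\inf_{0<\gamma\le2/L}\frac{\Phi_k(\gamma L)}{\gamma^2}=(1+o(1))\,\frac{L^2}{2ek}.
\]
This value is reached asymptotically by $\gamma=(2-\frac{\log k}k)/L$, for which $(1-\ell)^{2k}\le k^{-2}$. It is smaller than the best guarantee from \eqref{eq:old1} by the factor $27e/8\approx9.2$, and than the best guarantee from \eqref{eq:old2} by the factor $27/8$.

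\end{document}
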